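# Finite-Time Lower Bound and Optimal Remainder in the Dueling Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For the $K$-armed dueling bandit problem with a Condorcet winner, Komiyama, Honda, Kashima and Nakagawa (2015) showed that the optimal regret is $C^*\log T+o(\log T)$. We determine the worst-case order of the remainder. Let $C_m$ be the best leading constant obtainable when the winner and at most $m$ other arms are used to eliminate the suboptimal arms, so that $C_{K-1}=C^*$. We give an algorithm whose regret is at most
$$C_m\log T+O\Big(\frac K\Delta\Big(\sqrt{m\log T}+(\log T)^{2/3}+\log\frac K\Delta\Big)\Big),$$
where $\Delta$ is the smallest gap to the winner and the hidden constant is universal. A lower bound shows that the first two terms of the remainder are necessary for $2\le m\le\log T$, even for totally ordered arms. For gaps bounded away from zero and $K=T^{o(1)}$, the constant $C_m$ is therefore uniformly attainable if and only if $m=o(\log T)$.

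## 1 Introduction

In a bandit problem, a learner chooses repeatedly among arms of unknown quality and pays for every poor choice. The dueling version (Yue et al., 2012) models applications, such as ranker evaluation, in which quality is observed only through comparisons. The learner picks two arms and sees which one wins.

To discard an arm, the learner must collect evidence that some opponent beats it. The cheapest opponent need not be the best arm, and there are about $K^2$ pairs among which to look. This search disappears from the leading term when $K$ is fixed and $T\to\infty$. However, that term is only of order $K\log T$, and $K$ is often larger than $\log T$. We ask how much the search costs at a finite horizon.

**Related work:** Komiyama et al. (2015) identified the optimal constant $C^*$. Their RMED2FH algorithm, which knows $T$, has regret
$$C^*\log T+O\big(K^2\log\log T+K\log T/\log\log T+K^{2+\varepsilon}\big).\tag{1}$$
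Their RMED1 algorithm attains the constant $C_0\ge C^*$ with remainder $O(K^{2+\varepsilon}+K\log^{2/3}T)$. In both bounds, the hidden constants depend on the preference matrix.

Combes et al. (2017) and Degenne et al. (2020) obtained asymptotic optimality for general structured bandits. Wagenmaker and Foster (2023) gave general upper and lower bounds on the cost of learning an optimal allocation. To our knowledge, these results do not determine the order of the remainder for dueling bandits.

Saha and Gaillard (2022) removed the quadratic dependence on $K$ by applying the algorithm of Zimmert and Seldin (2021). The leading coefficient in their bound is at least $16C_0$. Wang and Ding (2026) also obtain bounds linear in $K$, without sharp constants.

For identifying the winner, Karnin (2016) proposed finding a candidate and then verifying it. Our main routine follows this idea. Saad et al. (2026) quantify the trade-off between locating opponents and verifying them in the identification problem, up to logarithmic factors. Outside dueling bandits, Azizi et al. (2022) study tasks that share a small set of optimal arms, a benchmark similar in spirit to $C_m$.

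**Contribution:** We propose an algorithm called Scout and Certify (SAC) and prove the following.

- **A finite-time lower bound:** Two costs beyond $C^*\log T$ are unavoidable. Finding informative opponents costs order $(K/\Delta)\sqrt{m\log T}$. Learning how much regret those opponents cause costs order $(K/\Delta)\log^{2/3}T$.
- **A matching algorithm:** SAC2 attains this remainder up to a universal factor. The case $m=K-1$ improves (1). If there are only boundedly many distinct cheapest opponents, the exact constant $C^*$ is attained even with $T^{o(1)}$ arms.
- **Two variants:** SAC1 attains the constant of RMED1 with remainder $O(K\log(K\log T))$ for fixed gaps. A horizon-free variant attains every $C_m$ with a larger remainder.

## 2 Problem Setup

There are $K\ge2$ arms. Arm $i$ wins a duel against arm $j$ with probability $\mu_{i,j}=1-\mu_{j,i}\in[0,1]$, independently of the past. We assume that there is a Condorcet winner, and in the analysis we call it arm 1. Thus $\Delta_i=\mu_{1,i}-1/2>0$ for $i\ne1$, and $\Delta_1=0$. Other pairs may be tied. The matrix is *totally ordered* if the relation $\mu_{i,j}>1/2$ is a strict total order.

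Drawing $(i,j)$ incurs regret $(\Delta_i+\Delta_j)/2$, and $R(T)$ is the total over $T\ge3$ rounds. Put
$$L=\log T,\qquad \Delta=\min_{i\ne1}\Delta_i,\qquad H=\sum_{i\ne1}\frac1{\Delta_i},\qquad G=\Big(K\sum_{i\ne1}\frac1{\Delta_i^2}\Big)^{1/2}.$$
Then $\max\{K,1/\Delta\}\le H\le G\le K/\Delta$. **From now on, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.**

We code outcomes as $\pm1$. Let $g_{j,i}=2\mu_{j,i}-1$ be the *margin* of $j$ over $i$, and let $a_i=g_{1,i}=2\Delta_i$. The KL divergence from a duel with margin $g$ to a fair duel is
$$D(g)=\tfrac{1+g}2\log(1+g)+\tfrac{1-g}2\log(1-g).$$
When $j$ is used to eliminate $i$, the regret per unit of evidence is
$$c_{i,j}=\frac{a_i+a_j}{4D(g_{j,i})}\quad\text{if }g_{j,i}>0,\qquad c_{i,j}=\infty\quad\text{otherwise.}$$
For integers $0\le m\le K-1$, define
$$C_m=\min_{S\subseteq[K]\setminus\{1\},\ |S|\le m}\ \sum_{i\ne1}\ \min_{j\in S\cup\{1\}}c_{i,j},\qquad \psi_m=\min\{L,\ \sqrt{mL}+L^{2/3}\}.$$
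We have $C^*=C_{K-1}\le\dots\le C_0\le H/4$. Moreover, $C_m=C^*$ whenever the cheapest opponents include at most $m$ arms other than the winner.

### 2.1 Finite-time regret lower bound

A lower bound must exclude algorithms that simply guess the winner. We use the following finite-time form of consistency:
$$\mathbb E[R(T)]\le KL^2/\Delta\quad\text{for every totally ordered matrix.}\tag{2}$$
It allows a factor $L$ more regret than the known upper bounds.

**Theorem 1 (The lower bound).** *There is a universal $\alpha>0$ with the following property. Let $K\ge6$, $2\le m\le K-1$, $0<\gamma\le1/40$ and $\log(KL/\gamma)\le\alpha\psi_m$. Consider any algorithm satisfying (2), which may know $T$, $m$ and $\gamma$. Then there is a totally ordered matrix, with $\gamma\le\Delta_i\le2\gamma$ for all $i\ne1$ and with $C_m=C^*$, on which*
$$\mathbb E[R(T)]\ge C^*L+\alpha\,\frac K\gamma\,\psi_m .$$

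The proof is in Appendix A. The exponent $2/3$ arises because duels between $i$ and $j$ do not reveal their own regret. Estimating that regret requires separate duels against the winner.

## 3 SAC Algorithms

### 3.1 Main routine and SAC1

The *scout* is the algorithm of Saha and Gaillard (2022). We use only its $O(H\log n)$ bound on the expected regret over $n\ge2$ rounds (Fact 11). A *certifier* for an arm $z$ is a procedure that draws pairs other than $(z,z)$ until, possibly, it accepts $z$. Each procedure uses only its own observations.

> **Algorithm 1: Main routine.** Keep one paused certifier for each arm. For $k=0,1,\dots$, with $n_k=2^{2^k}$:
>
> 1. Run a new copy of the scout for $n_k^3$ rounds. Let $z_k$ be an arm that occurs most often in its pairs, counted with multiplicity.
> 2. Resume the certifier for $z_k$ for at most $n_k$ draws.
> 3. If it accepts, draw $(z_k,z_k)$ in all remaining rounds.
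>
> The run is cut off after $T$ rounds.

The *direct test* of $i$ against $z$ is a mixture test in the sense of Robbins (1970). It draws $(z,i)$ repeatedly, with $X_s=+1$ when $z$ wins, and stops when
$$W_n=\int_0^1\prod_{s\le n}(1+\lambda X_s)\,d\lambda\ \ge\ e^L.$$
In SAC1, the certifier for $z$ runs the direct test for each $i\ne z$ in turn and then accepts.

**Theorem 2.** *For every matrix with a Condorcet winner, SAC1 satisfies*
$$\mathbb E[R(T)]\le C_0L+O(H\log(HL)).$$

### 3.2 Auctions for evidence

To go below $C_0$, we let opponents compete to supply evidence against an arm $i$. Put $\epsilon=L^{-1/3}$. An auction takes as input a *price* $\rho_j\in(0,1/8]$ and an *intensity* $x_j>0$ for each $j\ne i$.

A *ticket* for $j$ has its own uniform variable $\xi\in(0,1)$ and its own sample $X_1,X_2,\dots$ of the pair $(j,i)$, with $X_s=+1$ when $j$ wins. Put $\theta_0=\sqrt{\rho_j/\xi}$ and $Z_k=X_1+\dots+X_k$. After $k$ draws, the *stake* and the *bid* of the ticket are
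$$\lambda_0=\tanh\theta_0,\qquad \lambda_k=\min\Big\{\lambda_{k-1},\frac{Z_k+1/\theta_0}{k}\Big\},\qquad b_k=\frac{\rho_j}{D(\lambda_k)},$$
with $b_k=\infty$ if $\lambda_k\le0$. Its *fee* is $F=1+2\theta_0$.

The bid is an optimistic price per unit of evidence, and it never decreases. This resembles the prevailing charge of Weber (1992).

> **Algorithm 2: Auction for arm $i$.** Independently for each $j\ne i$, create a Poisson$(x_j)$ number of tickets. Let $\Phi$ be the sum of their fees, and set $Y=0$. Repeat:
>
> 1. Take the ticket with the lowest current bid $b$, breaking ties by $\xi$. If there is no ticket, or if $b>1$, **fail**.
> 2. Draw once for this ticket, and add its price to $Y$.
> 3. If $Y\ge(b+\epsilon)(L+\Phi)$, **succeed**.
>
> Arm $j$ **wins** the auction if the auction succeeds and a single ticket for $j$ contributed more than half of $Y$.

### 3.3 SAC2 algorithm

SAC2 has a search parameter $B\in[L^{2/3},L]$. It runs Algorithm 1 with the certifier below. The counters $u_j$ direct tickets toward arms that have won earlier auctions. Their update is the additive-increase, multiplicative-decrease rule from congestion control (Chiu and Jain, 1989).

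> **Algorithm 3: SAC2 certifier for $z$.**
>
> 1. *Scales.* Draw $(z,j)$ once for each $j\ne z$. Let $n_j$ count these draws, let $s_j$ be the wins minus the losses of $z$ in them, and let $t=\sum_jn_j$. While some $j$ has $s_j<6\sqrt{n_j\log(KLt)}$, draw $(z,j)$ for the first such $j$. Then set
> $$w_j=n_j/s_j,\qquad Q=\sum_{j\ne z}w_j^2,\qquad\beta=B\sqrt{Q/K},\qquad u_j=Q.$$
> 2. For each $i\ne z$ in turn:
>    - (a) *Prices.* For $j\ne z$, let $U_j$ be the number of draws made so far by tickets for $j$. Extend a separate sample of $(z,j)$ to size $\lceil w_j^2/\epsilon^2+\epsilon U_j\rceil$. Let $\hat a_j$ be its mean, clipped to $[1/(2w_j),3/(2w_j)]$. Put $\hat a_z=0$.
>    - (b) Add $w_i^2$ to every $u_j$.
>    - (c) Run the auction for $i$ with $\rho_j=(\hat a_i+\hat a_j)/(24w_i)$, with $x_z=1/\epsilon$, and with $x_j=\beta w_i/u_j$ for $j\notin\{i,z\}$.
>    - (d) If an arm $j\ne z$ wins, halve $u_j$. If the auction fails, run the direct test of $i$ against $z$.
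> 3. Accept.

Since $w_j\ge1$, the prices satisfy $1/(48w_i^2)\le\rho_j\le1/8$.

**Theorem 3 (The upper bound).** *For every matrix with a Condorcet winner, and simultaneously for all $m$, SAC2 satisfies*
$$\mathbb E[R(T)]\le C_mL+O\big(G(B+mL/B)+H\log H\big).\tag{3}$$
*In particular, the choice $B=\psi_m$ gives*
$$\mathbb E[R(T)]\le C_mL+O\Big(\frac K\Delta\Big(\psi_m+\log\frac K\Delta\Big)\Big).\tag{4}$$

Taking $m=0$ in (3), and using $R(T)\le T$ when $H>T$, shows that the regret is always $O(KL/\Delta)$. So SAC2 satisfies (2) once $L$ exceeds a universal constant. Theorems 1 and 3 then have three consequences.

(i) Throughout the range of Theorem 1, the remainder in (4) is optimal up to a universal factor.

(ii) For $m=K-1$ and fixed gaps, the remainder has order at most $K^{3/2}\sqrt L+KL^{2/3}$. This improves (1), since $2K^{3/2}\sqrt L\le K^2\log L+KL/\log L$.

(iii) Fix $\gamma\le1/40$, and let $K$ and $m$ depend on $T$ with $\log K=o(L)$. On matrices with $\Delta\ge\gamma$, every $C_m$ is of order $K$. An algorithm satisfying (2) can have regret at most $(1+o(1))C_mL$ uniformly on these matrices if and only if $m=o(L)$. In particular, $C^*$ is uniformly attainable if and only if $K=o(\log T)$.

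### 3.4 Unknown horizon

**Corollary 4.** *There is an algorithm whose only input is $K$ and which satisfies, for all $T\ge3$, all $m$ and every matrix with a Condorcet winner,*
$$\mathbb E[R(T)]\le C_mL+O\big(G(L^{3/4}+m\sqrt L)+HL^{1/4}\log H\big).$$

## 4 Regret Analysis

We state the lemmas needed for each upper bound and then derive the bound. In the lemmas about tests, auctions and certifiers, $L$ may be any real number at least 1. The first two lemmas are proved in Appendix B.

**Lemma 5.** *Suppose that the certifier for each $z\ne1$ accepts with probability at most $2/T$. Suppose also that the certifier for arm 1, run alone until acceptance, has expected regret $R_c<\infty$. Then Algorithm 1 satisfies $\mathbb E[R(T)]\le R_c+O(H\log(H+R_c))$.*

**Lemma 6.** *If $i=1$, the direct test stops with probability at most $e^{-L}$. If $z=1$, its expected regret is at most $c_{i,1}(L+O(\log(HL)))$.*

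**Proof of Theorem 2:** The certifier for $z\ne1$ accepts only if its test of arm 1 stops. For $z=1$, Lemma 6 gives $R_c\le C_0L+O(H\log(HL))$. Now apply Lemma 5. ∎

The next lemma, proved in Appendix C, is the main step. It says that an auction can be much more expensive than using $j$ only if $j$ wins often relative to its intensity.

**Lemma 7.** *Consider an auction for $i$. Let $\bar x=\sum_jx_j$, let $Y$ denote its final value, and let $\pi_j$ be the probability that $j$ wins.*

*(i) If $i=1$, the auction succeeds with probability at most $e^{-L}$.*

*(ii) We always have $Y\le3(L+\Phi)$, and $\mathbb E[\Phi]\le3\bar x$.*

*(iii) Suppose that $g_{j,i}>0$. Put $\kappa_j=\rho_j/D(g_{j,i})$ and $\omega_j=\epsilon+\bar x/L+\pi_j/x_j$. Then $\mathbb E[Y]\le(\kappa_j+O(\omega_j))L$. If $\kappa_j\le1/2$, the auction fails with probability $O(\omega_j)$.*

From here on, a subscript $i$ marks the quantities of the auction for $i$ in Algorithm 3.

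**Lemma 8.** *For every sequence of outcomes and every $j\ne z$,*
$$\sum_iw_i\bar x_i\le3B\sqrt{KQ},\qquad \sum_{i:\ j\text{ wins auction }i}\frac{w_i}{x_{i,j}}\le\frac{4\sqrt{KQ}}B .$$

**Proof:** Let $u_{i,j}$ be the value of $u_j$ during auction $i$, and let $v_j$ be the number of wins of $j$. The counter starts at $Q$, and its increments sum to at most $Q$.

The increment before auction $i$ raises $\log u_j$ by at least $w_i^2/u_{i,j}$. Each win lowers $\log u_j$ by $\log2$, and $u_j\le2Q$ throughout. Hence $\sum_iw_i^2/u_{i,j}\le(1+v_j)\log2$. Since $\sum_jv_j\le K$, the arms $j\ne z$ contribute at most $2K\beta=2B\sqrt{KQ}$ to the first sum. Arm $z$ contributes $\sum_iw_i/\epsilon\le B\sqrt{KQ}$.

A win in auction $i$ removes $u_{i,j}/2$ from the counter, and at most $2Q$ can be removed in total. Since $w_i/x_{i,j}=u_{i,j}/\beta$, the second sum is at most $4Q/\beta$. ∎

For $z=1$, call the scales *good* if $1/2\le a_jw_j\le3/2$ for all $j\ne1$. Good scales satisfy $\sum_jw_j\le H$ and $\sqrt{KQ}\le G$. Define
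$$\hat R=\sum_{i\ne1}6w_iY_i .$$
This is the regret of the auctions computed with $\hat a$ in place of $a$. Let $e_j$ be the supremum of $|\hat a_j-a_j|/a_j$ over all sample sizes at least $w_j^2/\epsilon^2$, and put $e_1=0$.

Auctions favor arms whose gaps have been underestimated. The following lemma, proved in Appendix D, controls this bias.

**Lemma 9.** *Let $z=1$.*

*(i) The regret of Step 1, plus the regret of Step 2 on the event that the scales are not good, has expectation $O(H\log(HL))$.*

*(ii) Condition on an outcome of Step 1 with good scales. Then $\mathbb E[e_j^2]\le16\epsilon^2$. The expected total regret of Steps 2(a) and 2(c) is at most $\mathbb E[\hat R]+O(GB)$.*

**Proof of Theorem 3:** The certifier for $z\ne1$ accepts only if the auction for arm 1 succeeds or the direct test of arm 1 stops. By Lemmas 6 and 7(i), this has probability at most $2e^{-L}$.

Now let $z=1$, and condition on an outcome of Step 1 with good scales. Let $S$ attain $C_m$, and let $j(i)\in S\cup\{1\}$ minimize $c_{i,j}$. In auction $i$,
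$$6w_i\kappa_{j(i)}\le c_{i,j(i)}(1+e_i+e_{j(i)}).$$
Apply Lemma 7(iii) conditionally on the past, and sum over $i$. Since $\mathbb E[e_j]\le4\epsilon$ and $C_m\le H$, we obtain
$$\mathbb E[\hat R]\le C_mL+O\Big(\epsilon HL+\mathbb E\sum_iw_i\bar x_i+L\,\mathbb E\sum_i\frac{w_i\mathbf 1\{j(i)\text{ wins auction }i\}}{x_{i,j(i)}}\Big).$$
In the last sum, the indices with $j(i)=1$ contribute at most $\epsilon H$. By Lemma 8, each $j\in S$ contributes at most $4G/B$. Using Lemma 8 again, together with $\epsilon L\le B$, gives
$$\mathbb E[\hat R]\le C_mL+O(GB+GmL/B).$$

It remains to count the direct tests. In auction $i$ we have $\rho_1\le1/(16w_i^2)$ and $D(a_i)\ge1/(8w_i^2)$, so $\kappa_1\le1/2$. The conditional probability of failure is therefore $O(\epsilon+\bar x_i/L)$. By Lemma 6, a failure costs $O(w_i(L+\log H))$ in expectation. By Lemma 8, the direct tests cost $O(GB+H\log H)$ in total.

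Combining these estimates with Lemma 9 gives
$$R_c\le C_mL+O\big(G(B+mL/B)+H\log H\big).\tag{5}$$
The case $m=0$, with $G\le H^2$, shows that $\log(H+R_c)=O(\log(HL))$. Since $H\log L=O(GB)$, Lemma 5 yields (3).

Finally, take $B=\psi_m$. If $m\le L$, then $mL/B\le B$, and (4) follows. If $m>L$, then $B=L$, and (4) follows from the case $m=0$ of (3) and from $C_0\le G$. ∎

**Proof of Corollary 4:** Replace each certifier by an endless chain of fresh copies of Algorithm 3. The $k$th copy uses $(k^3,k^2)$ in place of $(L,B)$. Define the *level* of an arm as the sum of $k^3-\log2$ over its completed copies. By the acceptance bound just proved, an arm $z\ne1$ ever reaches level $x$ with probability at most $e^{-x}$.

At round $t$, draw $(z,z)$ if some arm $z$ has level at least $\log(t\log^2(3t))$. Otherwise make the next draw of Algorithm 1, with its Step 3 omitted. Draws of the first kind have expected regret at most $\sum_tK/(t\log^2(3t))=O(K)$.

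Let $k^*$ be the first number of completed copies that gives level at least $\log(T\log^2(3T))$. Then $k^*=O(L^{1/4})$ and $\sum_{k\le k^*}k^3=L+O(L^{3/4})$. Once arm 1 has completed $k^*$ copies, no draw of the second kind occurs up to round $T$. The proof of Lemma 5 therefore bounds the regret of these draws, with the first $k^*$ copies regarded as the certifier for arm 1. Summing (5) over these copies gives the claim. ∎

## 5 Discussion

We determined the worst-case cost of attaining the constants $C_m$, including the optimal constant $C^*$. Three questions remain.

First, Theorem 1 is a worst-case statement, and its hard matrices depend on $T$. Smaller remainders may be possible for a fixed matrix. The theorem also does not cover $m\le1$ or the range $\log(KL/\gamma)>\alpha\psi_m$.

Second, the optimal remainder uses knowledge of $T$ and, when $m>L^{1/3}$, a choice of $B$ that depends on $m$. We do not know whether Corollary 4 can be improved to match (4).

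Third, the universal constants in our proofs are large, and we have not evaluated the algorithms experimentally.

## References

M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

D.-M. Chiu and R. Jain. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. *Computer Networks and ISDN Systems*, 1989.

R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. *NIPS*, 2017.

R. Degenne, H. Shao, and W. M. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

Z. Karnin. Verification based solution for structured MAB problems. *NIPS*, 2016.

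E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

J. Komiyama, J. Honda, H. Kashima, and H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*, 2015.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

E. M. Saad, V. Thuot, and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. *ICML*, 2022. arXiv:2202.06694.

M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

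A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.

P. Wang and Y.-X. Ding. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Proof of the Regret Lower Bound

Put $a=4\gamma$ and $\Lambda=\log(KL/\gamma)$. Since $1\le\Lambda\le\alpha L$, choosing $\alpha$ small makes $L$ as large as needed. Every matrix constructed below, apart from the alternative in the first step, satisfies
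$$a/2\le g_{x,y}\le5a\le1/2\qquad\text{for all }x<y.\tag{6}$$
Such a matrix is totally ordered and has $C^*\le K/a$. Let $N_{x,y}$ count the draws of the unordered pair up to round $T$, and put $N_y=\sum_{x<y}N_{x,y}$.

**First step (evidence against each arm):** Fix a matrix satisfying (6) and an arm $y\ne1$. Let $\mathbb P'$ be the law under the alternative obtained by setting $g_{x,y}=-a/L$ for all $x<y$. This alternative is totally ordered, with winner $y$ and smallest gap $a/(2L)$.

By (2) and Markov's inequality, both $\mathbb P(N_{y,y}\ge T/2)$ and $\mathbb P'(N_{y,y}<T/2)$ are at most
$$p=32KL^4/(a^2T)\le e^{4\Lambda-L}/4.$$
The divergence from margin $g$ to margin $-a/L$ is
$$D(g)+g\operatorname{artanh}(a/L)-\tfrac12\log(1-a^2/L^2)=(1+O(1/L))D(g).$$
Fact 15 therefore gives
$$\sum_{x<y}D(g_{x,y})\,\mathbb E[N_{x,y}]\ge L-O(\Lambda).\tag{7}$$

Next let $N_0=\lceil\alpha_1L/a^2\rceil$, where $\alpha_1$ is a small universal constant. Stop the history when the count $N_y$ reaches $N_0$ or at round $T$, whichever comes first. The stopped history has divergence $O(a^2N_0)$, and it determines the event $\mathcal E=\{N_y<N_0,\ N_{y,y}<T/2\}$. By Fact 15,
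$$\mathbb P(\mathcal E)\log(1/p)\le O(\alpha_1L+1).$$
For small $\alpha_1$ and $\alpha$, both $\mathbb P(\mathcal E)$ and $p$ are at most $0.05$. Hence
$$\mathbb P(N_y\ge N_0)\ge0.9.\tag{8}$$

**Second step (waste):** Put $c_y^*=\min_xc_{y,x}$. For $x<y$, the regret of a draw of $(x,y)$ is $c_y^*D(g_{x,y})$ plus the nonnegative *waste*
$$\frac{a_x+a_y}4\Big(1-\frac{c_y^*}{c_{y,x}}\Big).$$
Let $\mathcal W$ be the total waste. By (7),
$$\mathbb E[R(T)]\ge C^*L-O(K\Lambda/a)+\mathbb E[\mathcal W].\tag{9}$$

Let $n=\lfloor(K-2)/2\rfloor\ge\max\{2,K/4\}$. Put $J=\{3,\dots,n+2\}$ and $I=\{n+3,\dots,K\}$, so that $|I|\ge n$. In the base matrix $M_0$, every margin $g_{x,y}$ with $x<y$ equals $a$, except that
$$g_{2,j}=g_{j,y}=4a\qquad(j\in J,\ y\in I).$$
We perturb $M_0$ in two ways, with a parameter $\eta\le1/4$.

- **Type 1.** Split $I$ into $m'=\min\{m-1,n\}=\Omega(m)$ groups $I_k$, each of size at most $2|I|/m'$. Each group is either left unchanged or given a *special arm* $j\in J$. In the latter case, $g_{j,y}=4a(1+\eta)$ for all $y$ in the group.
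- **Type 2.** Choose one special arm $j\in J$ for all of $I$, and set $a_j=(1-\eta)a$.

Recall that $D(tg)\ge t^2D(g)$ for $t\ge1$. In all these matrices, a pair with margin at most $a$ thus costs at least eight times as much per unit of evidence as a pair with margin at least $4a$. So arm 2 is a cheapest opponent for every arm of $J$. A single arm of $J$ is a cheapest opponent for a whole group in Type 1, and for all of $I$ in Type 2. Hence $C_m=C^*$ in every case. All gaps to the winner lie in $[\gamma,2\gamma]$.

If $y\in I$ has special arm $j$, then every draw of $(x,y)$ with $x<y$ and $x\ne j$ wastes at least $\eta a/8$. Let $N_0f_{y,x}$ be the number of draws of $(x,y)$ among the first $\min\{N_0,N_y\}$ draws counted by $N_y$. Then $\sum_xf_{y,x}\le1$. By (8), the draws counted by $N_y$ have expected waste at least
$$\frac{\eta aN_0}8\big(0.9-\mathbb E[f_{y,j}]\big).\tag{10}$$

If any of these matrices has $\mathbb E[R(T)]>2KL/a$, the theorem follows at once. We may therefore assume that each of them has $\mathbb E\sum_yN_y\le16KL/a^2$.

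**Third step (Type 1):** Let $\eta=\alpha_2\min\{1,\sqrt{m'/L}\}$, where $\alpha_2$ is a small universal constant. Draw a matrix at random as follows. Independently for each group, leave it unchanged with probability $1/2$, and otherwise choose its special arm uniformly from $J$.

Fix a group $I_k$ and the choices for the other groups. Let $\mathbb P_0$ be the law when $I_k$ is unchanged, and let $\mathbb P_j$ be the law when its special arm is $j$. Then
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)=O(\eta^2a^2)\sum_{y\in I_k}\mathbb E_0[N_{j,y}].$$
Let $d_k$ be the average of this divergence over $j$ and over the choices for the other groups. Conditioning on an event of probability $1/2$ at most doubles the expectation of a nonnegative variable. Therefore
$$\sum_kd_k=O\Big(\frac{\eta^2a^2}n\cdot\frac{KL}{a^2}\Big)=O(\eta^2L).$$

For $y\in I_k$, Pinsker's inequality bounds the corresponding average of $\mathbb E_j[f_{y,j}]$ by $1/n+\sqrt{d_k/2}$. By Jensen's inequality, for small $\alpha_2$,
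$$\sum_k\frac{|I_k|}{|I|}\sqrt{d_k/2}=O\big(\eta\sqrt{L/m'}\big)\le\frac14 .$$
Summing (10) over $I$ shows that some Type 1 matrix has
$$\mathbb E[\mathcal W]\ge\frac{|I|}2\cdot\frac{\eta aN_0}8\Big(0.9-\frac12-\frac14\Big)=\Omega\Big(\frac Ka\min\{L,\sqrt{mL}\}\Big).$$

**Fourth step (Type 2):** Let $\eta=L^{-1/3}$. Let $\mathbb P_0$ be the law under $M_0$, and let $\mathbb P_j$ be the law with special arm $j$. Then $\mathrm{KL}(\mathbb P_0,\mathbb P_j)=O(\eta^2a^2)\mathbb E_0[N_{1,j}]$.

Suppose that the average of these divergences over $j\in J$ exceeds $1/8$. Then $\sum_{j\in J}\mathbb E_0[N_{1,j}]=\Omega(K/(\eta a)^2)$. Under $M_0$, each of these draws wastes at least $a/8$, so $\mathbb E_0[\mathcal W]=\Omega(KL^{2/3}/a)$.

Otherwise, Pinsker's inequality bounds the average of $\mathbb E_j[f_{y,j}]$ by $3/4$ for every $y\in I$. By (10), some $j$ has $\mathbb E_j[\mathcal W]=\Omega(\eta aN_0K)=\Omega(KL^{2/3}/a)$.

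**Last step:** One of the matrices has $\mathbb E[\mathcal W]=\Omega(K\psi_m/a)$, with a constant independent of $\alpha$. Substitute this into (9), use $\Lambda\le\alpha\psi_m$, and take $\alpha$ small. ∎

## Appendix B. Proofs of Lemmas 5 and 6

### B.1 Proof of Lemma 5

Generate all scout runs and all certifier runs in advance, independently. Let $\nu$ be the number of draws that the certifier for arm 1 needs. Each of these draws costs at least $\Delta/2$, so $\mathbb E[\nu]\le2HR_c$.

If $z_k\ne1$, then arm 1 fills at most half of the $2n_k^3$ positions in the scout's pairs. The regret of that scout is then at least $n_k^3\Delta/2$. Fact 11 and Markov's inequality give $\mathbb P(z_k\ne1)=O(H^2/n_k^2)$.

The expected regret has four sources.

- The certifier for arm 1 contributes at most $R_c$.
- The other certifiers contribute at most $\sum_kn_k\min\{1,O(H^2/n_k^2)\}=O(H)$.
- A wrong acceptance has probability at most $2K/T$, so it contributes $O(K)$.
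- The scouts contribute the rest.

Epoch $k+1$ is entered only if $z_k\ne1$ or $\nu>n_k$. This event is independent of the scout of epoch $k+1$, and it has probability $O((H^2+HR_c)/n_k)$. The scouts therefore contribute
$$O\Big(H+\sum_{k\ge0}H2^k\min\Big\{1,\frac{H^2+HR_c}{n_k}\Big\}\Big)=O(H\log(H+R_c)).\qquad∎$$

### B.2 Proof of Lemma 6

If $i=1$, then $W_n$ is a nonnegative supermartingale with $W_0=1$, and Fact 13 applies.

Now let $z=1$, and write $a=a_i$. For $t\in[0,1]$ we have $1+taX\ge t(1+aX)$. Substituting $\lambda=ta$ gives
$$W_n\ge\frac a{n+1}\prod_{s\le n}(1+aX_s).$$
We also have $W_n\le2e^L$ up to and including the stopping time $\tau$. Put $y=\mathbb E[\tau\wedge N]$. Wald's identity and Jensen's inequality give
$$D(a)\,y\le L+\log(2(y+1)/a).$$
Since $D(a)\ge a^2/2$ and $\log(1+y)\le\sqrt y$, this implies $y=O(L/a^4)$. Substituting back gives $D(a)y\le L+O(\log(HL))$. Let $N\to\infty$, and note that each draw has regret $a/4$. ∎

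## Appendix C. Proof of Lemma 7

### C.1 A single ticket

Consider a ticket with price $\rho$ whose outcomes have mean $g$. Let $N(v)=\inf\{k\ge0:b_k>v\}$.

**Lemma 10.**

*(a) If $k\ge1$ and $\lambda_{k-1}>0$, then $\sum_{s\le k}\log(1+\lambda_{s-1}X_s)\ge kD(\lambda_{k-1})-F$.*

*(b) If $g>0$ and $\kappa=\rho/D(g)<v\le1$, then $\mathbb P(N(v)=\infty)=\Omega(v-\kappa)$.*

*(c) If $v,\delta>0$ and $v+\delta\le1$, then*
$$\mathbb E\Big[\exp\Big(\frac{\delta^2\rho N(v)}{256v}\Big)\mathbf 1\{N(v+\delta)<\infty\}\ \Big|\ \theta_0\Big]\le e^{\delta F/32}.$$

**Proof of (a):** We use the integral form of the logarithmic score (cf. Schervish, 1989). For $x=\pm1$, differentiation in $\lambda$ verifies that
$$\log(1+\lambda x)=\int_0^\lambda\frac{x-u}{1-u^2}\,du,\qquad D(\lambda)=\int_0^\lambda\frac{\lambda-u}{1-u^2}\,du .$$
For $0<u<\lambda_0$, let $s(u)$ be the largest $s\le k$ with $\lambda_{s-1}>u$. The stakes are nonincreasing, so the sum in (a) equals
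$$\int_0^{\lambda_0}\frac{Z_{s(u)}-u\,s(u)}{1-u^2}\,du.$$
By definition, $Z_{s-1}\ge(s-1)\lambda_{s-1}-1/\theta_0$. Hence $Z_s\ge s\lambda_{s-1}-1/\theta_0-2=s\lambda_{s-1}-F/\theta_0$. The numerator of the integrand is thus at least $k(\lambda_{k-1}-u)^+-F/\theta_0$. Since $\int_0^{\lambda_0}du/(1-u^2)=\theta_0$, the claim follows.

**Proof of (b):** Define $q\in(0,g)$ by $D(q)=\rho/v$. Put $\theta=\operatorname{artanh}q$, $\phi=\operatorname{artanh}g$ and $r=\phi-\theta\in(0,\infty]$. Since $\rho\le D(q)\le\theta^2$, the event $\theta\le\theta_0\le2\theta$ has probability $3\rho/(4\theta^2)$. On this event, $N(v)=\infty$ unless $Z_k-qk<-1/\theta_0$ for some $k$.

For $g<1$, convexity of $\log\cosh$ gives $\mathbb E[e^{-rX}]=\cosh\theta/\cosh\phi\le e^{-rq}$. By Fact 13, such a $k$ exists with probability at most $e^{-r/(2\theta)}$. For $g=1$, no such $k$ exists. In either case,
$$\mathbb P(N(v)=\infty)\ge\frac{\rho}{4\theta^2}\min\{1,r/\theta\}.$$

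On the other hand, the function $f(t)=D(\tanh t)$ satisfies $f'(t)=t/\cosh^2t$ and $f(t)\ge\frac12\tanh^2t$. Hence $f'(t)/f(t)^2\le4t\cosh^2t/\sinh^4t=O(t^{-3})$ on $(0,\infty)$. It follows that
$$v-\kappa=\rho\int_\theta^\phi\frac{f'(t)}{f(t)^2}\,dt=O\Big(\frac\rho{\theta^2}\min\{1,r/\theta\}\Big).$$

**Proof of (c):** If $b_0>v$, then $N(v)=0$ and there is nothing to prove. Otherwise put $\ell=\rho/v$, and define $0<q_-<q_+\le\lambda_0$ by $D(q_+)=\ell$ and $D(q_-)=\rho/(v+\delta)$. Write $q_\pm=q\pm h$ and $\theta=\operatorname{artanh}q\le\theta_0$. Since $D(q_+)-D(q_-)\ge\delta\ell$, Fact 12 gives $h\theta\ge\delta\ell/4$.

Put $r=\delta\theta/32$ and $s=\delta^2\ell/256$, so that $rh\ge2s$. For an outcome with mean $q$, Taylor's theorem for $\log\cosh$ gives
$$\log\mathbb E_q[e^{\pm r(X-q)}]\le\frac{r^2}{2\cosh^2(\theta/2)}\le2q^2\Big(\frac\delta{32}\Big)^2\le s .$$
Here we used $\theta/\cosh(\theta/2)\le2\tanh(\theta/2)\le2q$ and $q^2\le2\ell$.

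Suppose that $g\le q$. By monotonicity in the mean, $\exp(r(Z_k-q_+k)+sk)$ is a supermartingale. At $k=N(v)<\infty$ we have $Z_k-q_+k\ge-F/\theta_0$. Optional stopping bounds the expectation in (c) by $e^{rF/\theta_0}\le e^{\delta F/32}$.

Suppose instead that $g>q$. Then $\exp(-r(Z_k-q_-k)+sk)$ is a supermartingale. At $k=N(v+\delta)<\infty$ we have $Z_k-q_-k<0$. Since $N(v)\le N(v+\delta)$, the expectation is at most 1. ∎

### C.2 The whole auction

Generate the infinite sample of every ticket in advance. Let $V$ be the minimum of 1 and the values $\sup_kb_k$ over all tickets. The bids selected by the auction form a nondecreasing sequence, and none of them exceeds $V$.

**Part (i):** Multiply the factors $1+\lambda X$ over all draws, where $\lambda$ is the stake of the selected ticket before the draw. If $i=1$, this product is a nonnegative supermartingale.

Suppose that the auction succeeds at bid $b$. Every selected bid was at most $b$. By Lemma 10(a), the logarithm of the product is at least $Y/b-\Phi\ge L$. Now apply Fact 13.

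**Part (ii):** The stopping rule was not met before the last draw, so
$$Y\le(V+\epsilon)(L+\Phi)+1\le3(L+\Phi).\tag{11}$$
Also, $\mathbb E[F]=1+4\sqrt{\rho_j}\le3$.

**Part (iii), first step (the spending of losing tickets):** Put $\delta=\epsilon+32\Phi/L$. Let $\Gamma(v)$ be the sum of $\rho N(v)$ over all tickets.

Condition on the numbers of tickets and on their variables $\xi$. Then $\delta$ is fixed, and the samples are independent. If $v+\delta<V$, then every ticket has $N(v+\delta)<\infty$. Lemma 10(c) and Markov's inequality give
$$\mathbb P\big(\Gamma(v)\ge vL/2,\ v+\delta<V\big)\le\exp\Big(\frac{\delta\Phi}{32}-\frac{\delta^2L}{512}\Big)\le\exp\Big(-\frac{\epsilon^2L}{1024}\Big).$$
Let $\mathcal G$ be the event that $\Gamma(v)<vL/2$ for every positive multiple $v$ of $\epsilon$ with $v+\delta<V$. There are at most $1/\epsilon$ multiples to consider, and $\epsilon^2L=1/\epsilon$. A union bound gives $\mathbb P(\mathcal G^c)=O(\epsilon)$.

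**Second step (adding a ticket):** Add one independent ticket for $j$. The quantities $V$, $\delta$, $\Gamma$ and $\mathcal G$ still refer to the original tickets. Suppose that $\mathcal G$ holds and that all bids of the new ticket are at most $V-\delta-\epsilon$.

The enlarged auction then succeeds at some bid $b\le V-\delta-\epsilon$. Put $v=\epsilon\lceil b/\epsilon\rceil$, so that $b\le v<b+\epsilon$ and $v+\delta<V$. The total spending exceeds $vL$, while the original tickets contribute at most $\Gamma(v)<vL/2$. So the new ticket contributes more than half.

At most one ticket can contribute more than half. Fact 14 and Lemma 10(b) therefore give
$$\pi_j/x_j=\Omega\Big(\mathbb E\big[\mathbf 1_{\mathcal G}(V-\delta-\epsilon-\kappa_j)^+\big]\Big).$$

**Last step:** We have $V\le1$, $\mathbb P(\mathcal G^c)=O(\epsilon)$ and $\mathbb E[\delta]=O(\epsilon+\bar x/L)$. Hence $\mathbb E[(V-\kappa_j)^+]=O(\omega_j)$. The bound on $\mathbb E[Y]$ follows from (11). Failure implies $V=1$, so the bound on its probability follows from Markov's inequality. ∎

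## Appendix D. Proof of Lemma 9

**First step (cost of the scales):** Let $\tau$ be the length of Step 1. At all times after the initial draws,
$$s_j\le1+6\sqrt{n_j\log(KLt)}\le8\sqrt{n_j\log(KLt)}.$$
Evaluate this at $t=\tau\wedge N$ with $N\ge K$, and put $y=KL\,\mathbb E[t]$. Wald's identity, the Cauchy–Schwarz inequality and Jensen's inequality give $a_j\mathbb E[n_j]\le8\sqrt{\mathbb E[n_j]\log y}$. Hence $\mathbb E[n_j]\le64a_j^{-2}\log y$.

Summing over $j$ gives $y\le16KLH^2\log y$, so $\log y=O(\log(HL))$. Letting $N\to\infty$ shows that Step 1 has expected regret $O(H\log(HL))$.

**Second step (scales that are not good):** Suppose that $\tau=t$ and that the scales are not good. Then $|s_j-a_jn_j|>3\sqrt{n_j\log(KLt)}$ for some $j$, with $n_j\le t$. By Hoeffding's inequality and a union bound, this has probability at most
$$2Kt\,(KLt)^{-9/2}.\tag{12}$$

Whatever the scales are, we have $w_j^2\le n_j$, and so $Q\le\tau$. Auction $i$ makes at most $48w_i^2Y_i$ draws. By Lemmas 7(ii) and 8, the conditional expected number of auction draws is $O(LQ+\sqrt Q\cdot B\sqrt{KQ})=O(KL\tau)$. The same bound then holds for Step 2(a). By Lemma 6, the direct tests have conditional expected regret $O(H(L+\log H))$.

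Multiplying these bounds by (12) and summing over $t$ gives $O(H\log H)$. This proves (i).

**Third step (estimation errors):** Condition on good scales, and extend each sample of Step 2(a) to an infinite sequence. The clipping interval contains $a_j$. So clipping does not increase the error, and $1/3\le\hat a_j/a_j\le3$. In particular, $e_j\le2$.

Let $\sigma_j$ be the last sample size at which the relative error exceeds $\epsilon$, or 0 if there is none. Fact 13 gives
$$\mathbb P(e_j>x)\le2e^{-x^2/(8\epsilon^2)},\qquad\mathbb P(\sigma_j\ge n)\le2e^{-n\epsilon^2a_j^2/2}.$$
Hence $\mathbb E[e_j^2]\le16\epsilon^2$ and $\mathbb E[\sigma_j^2]=O((\epsilon a_j)^{-4})$.

**Fourth step (true regret of the auctions):** Let $k_{i,j}$ count the draws by tickets for $j$ in auction $i$. Let $R_a$ be the true regret of all auctions. By Lemma 7(ii),
$$\sum_jk_{i,j}(a_i+a_j)\le72w_iY_i\le A_i:=216\,w_i(L+\Phi_i).$$
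Lemmas 7(ii) and 8 also give $\mathbb E\sum_iw_i\Phi_i=O(GB)$.

If the relative error of $\hat a_j$ exceeds $\epsilon$ in some auction, then $U_j\le\sigma_j/\epsilon$ at the start of that auction. By considering the last such auction, we see that tickets for $j$ make at most $\sigma_j/\epsilon+\max_ik_{i,j}$ draws in all such auctions together. Therefore
$$4(R_a-\hat R)\le\sum_{i\ne1}(e_i+\epsilon)A_i+\sum_{j\ne1}\frac{e_ja_j\sigma_j}\epsilon+\sum_{j\ne1}e_j\max_ia_jk_{i,j}.$$

The first sum has expectation $O(\epsilon HL+GB)$, where we use $e_i\le2$ on the terms containing $\Phi_i$. The second has expectation $O(H/\epsilon^2)$, by the Cauchy–Schwarz inequality.

For the third, write $a_jk_{i,j}=p_{i,j}A_i$, where $p_{i,j}\ge0$ and $\sum_jp_{i,j}\le1$. Then $\sum_j\max_i(p_{i,j}w_i)^2\le Q$. So the third sum is at most
$$216L\sqrt Q\Big(\sum_je_j^2\Big)^{1/2}+432\sum_iw_i\Phi_i ,$$
which has expectation $O(\epsilon LG+GB)$.

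Since $\epsilon L=\epsilon^{-2}\le B$, we conclude that $\mathbb E[R_a]\le\mathbb E[\hat R]+O(GB)$.

**Last step (cost of the prices):** The regret of Step 2(a) is at most
$$\sum_{j\ne1}\frac{a_j}4\Big(\frac{w_j^2}{\epsilon^2}+1+\epsilon\sum_ik_{i,j}\Big)\le O(H/\epsilon^2)+\epsilon\sum_iA_i .$$
Its expectation is $O(GB)$, which proves (ii). ∎

## Appendix E. Facts

**Fact 11** (Saha and Gaillard, 2022, Corollary 1). *There is an algorithm whose expected regret over $n$ rounds, on every matrix with a Condorcet winner, is at most*
$$(4\log n+12)H+4\log n+1/\Delta+\tfrac32\sqrt K+8.$$

**Fact 12.** *On $[0,1]$ we have $g^2/2\le D(g)\le g^2$, and $D(g)/g^2$ is increasing. If $0\le q-h<q+h<1$, then $D(q+h)-D(q-h)\le4h\operatorname{artanh}q$.*

**Proof:** The first claims follow from the series $D(g)=\sum_{k\ge1}g^{2k}/(2k(2k-1))$. For the last, note that $D'=\operatorname{artanh}$ and that, for $0\le t\le h$,
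$$\operatorname{artanh}(q+t)+\operatorname{artanh}(q-t)\le2\operatorname{artanh}q-\tfrac12\log\big(1-t^2/(1-q)^2\big).$$
Put $r=h/(1-q)\le\min\{1,2q\}$. The integral of the last term over $[0,h]$ is $h\sum_{k\ge1}r^{2k}/(2k(2k+1))$. This is at most $hr\le2h\operatorname{artanh}q$. ∎

**Fact 13** (Ville's inequality and the maximal Hoeffding bound). *A nonnegative supermartingale started at 1 ever reaches $x>0$ with probability at most $1/x$. If $\bar X_n$ is the mean of $n$ i.i.d. $\pm1$ variables with expectation $a$, then*
$$\mathbb P\Big(\sup_{n\ge N}|\bar X_n-a|>x\Big)\le2e^{-Nx^2/2}.$$

**Fact 14** (The Mecke equation; Last and Penrose, 2017, Theorem 4.1). *If $\Pi$ is a Poisson process with finite intensity measure $\mu$ and $f\ge0$ is measurable, then*
$$\mathbb E\sum_{p\in\Pi}f(p,\Pi)=\int\mathbb E[f(p,\Pi+\delta_p)]\,\mu(dp).$$

**Fact 15** (Change of measure; Kaufmann et al., 2016; Garivier et al., 2019; Lattimore and Szepesvári, 2020, Chapters 14–15). *Let $\mathbb P$ and $\mathbb P'$ be the laws of an algorithm's history, up to a bounded stopping time, under two matrices. Then $\mathrm{KL}=\mathrm{KL}(\mathbb P,\mathbb P')$ is the sum, over pairs, of the $\mathbb P$-expected number of draws times the divergence of one draw. For every event $\mathcal E$ and every $[0,1]$-valued statistic $f$ of this history,*
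$$\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}},\qquad \mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}\le\mathrm{KL}+\log2,\qquad|\mathbb Ef-\mathbb E'f|\le\sqrt{\mathrm{KL}/2}.$$
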